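\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\def\Pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cZ{\mathcal{Z}}
\def\risk{\mathcal{R}}
\def\comp{\mathfrak{C}}
\def\gen{\mathsf{gen}}
\def\diam{\mathsf{diam}}
\def\dist{\mathsf{dist}}
\def\dd{\mathrm{d}}

\title{Generalization bounds for nonlinear coding schemes\\ by complexity penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Lee--Raginsky theorem, which bounds the generalization error of coding schemes with nonlinear reconstruction maps by an entropy integral. The hypotheses and the constants are unchanged. In place of chaining, we write the largest deviation as the integral, over a penalty parameter, of the complexity of a penalized maximizer. A comparison of this maximizer with one neighbor then bounds the integrand by the square root of the metric entropy. The only probabilistic tools are Hoeffding's inequality and one union bound. As a supplement, we give a direct proof of the second general bound of Lee and Raginsky, which applies to unrestricted classes of reconstruction maps.
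\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{coding scheme} describes a data vector by a point of a low-dimensional latent space, from which a reconstruction map recovers it approximately. When the map is fitted to a sample, one needs to know how far the reconstruction error on that sample can be from the error on fresh data. Maurer and Pontil \cite{mp} and Vainsencher et al.\ \cite{vmb} studied this question for linear maps, and Lee and Raginsky \cite{lr} took it up for nonlinear ones. We regard \cite[Theorem~3.2]{lr} as the main theorem of their paper. It controls the generalization error of any class of reconstruction maps by a truncated version of Dudley's entropy integral \cite{dudley}, and it is the general bound that they go on to apply to neural nets.

All earlier proofs of such a bound that we know of go through \textit{chaining}. One builds nets at a sequence of scales, expands each map into a sum of increments between consecutive nets, bounds the increments level by level, and compares the resulting series with an integral. In this paper, we obtain the integral from the fundamental theorem of calculus. We put a single net in greedy order and charge its $i$th element a penalty of order $\lambda\sqrt{(\log i)/n}$. The derivative in $\lambda$ of the penalized maximum reveals the position of the maximizer in the list. That position cannot be very late, because a late element has a close neighbor with a much smaller penalty. Integrating over $\lambda$ gives the theorem.

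Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:main} states the main theorem, describes the argument, and relates it to earlier work. Section~\ref{sec:unrestricted} concerns the other general bound, \cite[Theorem~3.1]{lr}, and is not needed for the main theorem. Complete proofs are given in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\dist(z,A):=\inf_{a\in A}\|z-a\|$ for the distance from a point to a set. Logarithms are natural.

\section{The framework of coding schemes}\label{sec:framework}

Let $\cZ\subset\Reals^d$ be a bounded set with diameter $D:=\diam(\cZ)$, and let $\cH\subset\Reals^k$ be a compact \textit{latent space}. Let $\cF$ be a nonempty class of \textit{reconstruction maps} $f:\cH\to\cZ$. For a probability measure $P$ on $\cZ$, define
\begin{align*}
e_f(z):=\inf_{h\in\cH}\|z-f(h)\|^2,\qquad \risk(P,f):=\int_{\cZ} e_f\,\dd P.
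\end{align*}
If $P_n$ is the empirical distribution of independent samples $Z_1,\dots,Z_n$ from $P$, the \textit{generalization error} is
\begin{align*}
\gen(\cF):=\sup_{f\in\cF}|X_f|,\qquad\text{where } X_f:=\risk(P,f)-\risk(P_n,f).
\end{align*}

Distances between maps are measured by $\|f-g\|_\cH:=\sup_{h\in\cH}\|f(h)-g(h)\|$. The quantity $\sqrt{e_f(z)}=\dist(z,f(\cH))$ lies in $[0,D]$, and it changes by at most $\|f-g\|_\cH$ when $f$ is replaced by $g$. Since squaring is $2D$-Lipschitz on $[0,D]$, we obtain the estimates
\begin{align}\label{eq:lip}
0\le e_f\le D^2,\qquad |e_f-e_g|\le 2D\,\|f-g\|_\cH\qquad\text{on }\cZ,
\end{align}
which are also used in \cite{lr}. For the same reason, each $e_f$ is $2D$-Lipschitz in $z$. Thus $\gen(\cF)$ is a continuous, and hence measurable, function of the sample.

Let $\cN(u)$ be the least number of closed $\|\cdot\|_\cH$-balls of radius $u$ that cover $\cF$. It does not matter below whether the centers are required to lie in $\cF$. The complexity measure of \cite{lr} is
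\begin{align*}
\comp(\cF):=\inf_{\alpha\ge0}\left\{\frac{\alpha\sqrt n}{6}+\int_\alpha^{D/2}\sqrt{\log\cN(u)}\,\dd u\right\},
\end{align*}
where the integral is understood to be zero for $\alpha\ge D/2$.

\section{A generalization bound in terms of the entropy integral}\label{sec:main}

We can now state the main theorem:

\begin{theorem}[{Lee and Raginsky \cite[Theorem~3.2]{lr}}]\label{thm:main}
For every class $\cF$ of reconstruction maps and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\gen(\cF)\le\frac{96\,D}{\sqrt n}\,\comp(\cF)+D^2\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{align*}
\end{theorem}

\begin{remark}
The condition that the maps take values in $\cZ$ is explicit in \cite[Theorem~3.1]{lr} and is used in the proof of \cite[Theorem~3.2]{lr}. It cannot be dropped. If $P$ is uniform on $\cZ=\{0,1\}$, $n=1$, and $\cF$ consists of one constant map with value $L>1$, then $\comp(\cF)=0$ while $\gen(\cF)=L-\frac12$.
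\end{remark}

The only result quoted in the proof is Hoeffding's inequality \cite{hoeffding}: if $\xi_1,\dots,\xi_n$ are i.i.d.\ with values in an interval of length $L$, then for all $w>0$
\begin{align}\label{eq:hoeffding}
\Pr\left(\left|\frac{\xi_1+\dots+\xi_n}{n}-\E\xi_1\right|>Lw\right)\le 2e^{-2nw^2}.
\end{align}

\subsection{The entropy integral via penalization}

Take $D=1$, and list a fine net of $\cF$ as $f_1,\dots,f_m$, with each element as far as possible from its predecessors. Let $w_i$ be the confidence radius that a union bound assigns to $f_i$; it grows like $\sqrt{(\log i)/n}$. If $i(\lambda)$ maximizes $|X_{f_i}|-\lambda w_i$, then, with high probability,
\begin{align*}
\max_i|X_{f_i}|\le\int_0^1 w_{i(\lambda)}\,\dd\lambda .
\end{align*}
This is because the penalized maximum has slope $-w_{i(\lambda)}$ and is nonpositive at $\lambda=1$. Now $f_{i(\lambda)}$ lies within $2u$ of one of the first $\cN(u)$ elements, and it scores at least as well as that neighbor. When $u$ is a small multiple of $\lambda$, this forces $w_{i(\lambda)}\le\sqrt2\,w_{\cN(u)}$. The integral above is therefore bounded by the entropy integral, with the penalty parameter playing the role of the covering radius. Appendix~\ref{ssec:pf_main} carries this out.

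\subsection{Relationship to earlier arguments}

The proof in \cite{lr} follows the standard route, which can also be found in \cite[Lemma~A.5]{bft} and in the recent formalizations \cite{sonoda,zll}. It symmetrizes, takes dyadic nets with their nearest-point maps, telescopes, and applies the subgaussian maximal inequality at each level. It then chooses the number of levels, converts the sum into an integral, and finishes with McDiarmid's inequality. Leaner versions are known: for covers in the supremum norm one can skip symmetrization, and one can get tail bounds from a union bound over the links of the chain \cite[Lecture~14]{panchenko}. These versions keep the hierarchy of nets, the telescoping sum, and its conversion into an integral. The present proof uses none of the steps just listed. One may view the successive maximizers as a chain selected by the data, but we never construct this chain or estimate its links.

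The ingredients of our argument have precedents. The greedy order is the farthest-first traversal of Gonzalez \cite{gonzalez}. Penalizing each candidate by its confidence radius, and comparing the optimizer with one approximant, are familiar from structural risk minimization and complexity regularization \cite{bc,vapnik}. The formula for the slope is the simplest case of the envelope theorem \cite{ms}.

The closest works are those that apply such a formula to suprema of random processes. Van Handel \cite{vh} differentiates a deterministic $K$-functional and then discretizes the resulting integral to construct nets for generic chaining. Pathak and Zhivotovskiy \cite{pz} and Zadik \cite{zadik} express the Gaussian width as an integrated error of least squares estimation, and Zadik uses this to prove the lower bound in the majorizing measure theorem. Those arguments penalize a distance, whereas ours varies a penalty on the position in a greedy list. To our knowledge, this derivation of the entropy integral is new.

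\section{A generalization bound for unrestricted reconstruction maps}\label{sec:unrestricted}

The second general result of \cite{lr} makes no reference to the complexity of $\cF$:

\begin{theorem}[{Lee and Raginsky \cite[Theorem~3.1]{lr}}]\label{thm:unrestricted}
Let $d\ge3$ and $q>2$, and put $M_q:=(\int\|z\|^qP(\dd z))^{1/q}$. There is a constant $C_{q,d}$, depending only on $q$ and $d$, such that for every class $\cF$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
\gen(\cF)\le C_{q,d}\,D\,M_q\,n^{-1/d}+D^2\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{align*}
\end{theorem}

Lee and Raginsky deduce this from the Wasserstein convergence rate of Dereich et al.\ \cite{dss}, which rests on dyadic partitions of $\Reals^d$. In Appendix~\ref{ssec:pf_unrestricted}, we replace that result by an integral along a path and a variance computation. The path formula is a variant of Sobolev's integral representation of a function through its gradient. Smoothing followed by a variance estimate is a known approach to empirical Wasserstein distances \cite{ast,bl,divol}, and a weighted Cauchy--Schwarz (or Carlson) inequality was used for this purpose by Horowitz and Karandikar \cite{hk}. Here the smoothing radius grows with $\|z\|$, which yields the moment condition $q>2$ directly.

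\begin{thebibliography}{99}

\bibitem{ast}
L.~Ambrosio, F.~Stra, and D.~Trevisan.
A PDE approach to a 2-dimensional matching problem.
{\em Probability Theory and Related Fields}, 173:433--477, 2019.

\bibitem{bc}
A.~R. Barron and T.~M. Cover.
Minimum complexity density estimation.
{\em IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{bft}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks.
In {\em Advances in Neural Information Processing Systems 30}, 2017. arXiv 1706.08498.

\bibitem{bl}
S.~G. Bobkov and M.~Ledoux.
A simple Fourier analytic proof of the AKT optimal matching theorem.
{\em Annals of Applied Probability}, 31(6):2567--2584, 2021.

\bibitem{dss}
S.~Dereich, M.~Scheutzow, and R.~Schottstedt.
Constructive quantization: Approximation by empirical measures.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49(4):1183--1203, 2013.

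\bibitem{divol}
V.~Divol.
A short proof on the rate of convergence of the empirical measure for the Wasserstein distance.
arXiv preprint 2101.08126, 2021.

\bibitem{dudley}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian processes.
{\em Journal of Functional Analysis}, 1(3):290--330, 1967.

\bibitem{gonzalez}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
{\em Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{hk}
J.~Horowitz and R.~L. Karandikar.
Mean rates of convergence of empirical measures in the Wasserstein metric.
{\em Journal of Computational and Applied Mathematics}, 55(3):261--273, 1994.

\bibitem{lr}
J.~Lee and M.~Raginsky.
Learning finite-dimensional coding schemes with nonlinear reconstruction maps.
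arXiv preprint 1812.09658, December 2018.

\bibitem{mp}
A.~Maurer and M.~Pontil.
$K$-dimensional coding schemes in Hilbert spaces.
{\em IEEE Transactions on Information Theory}, 56(11):5839--5846, 2010.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{ms}
P.~Milgrom and I.~Segal.
Envelope theorems for arbitrary choice sets.
{\em Econometrica}, 70(2):583--601, 2002.

\bibitem{panchenko}
D.~Panchenko.
{\em Topics in Statistics: Statistical Learning Theory}.
Lecture notes for 18.465, MIT OpenCourseWare, 2007.

\bibitem{pz}
R.~Pathak and N.~Zhivotovskiy.
Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes.
arXiv preprint 2603.02714, 2026.

\bibitem{sonoda}
S.~Sonoda, K.~Kasaura, Y.~Mizuno, K.~Tsukamoto, and N.~Onda.
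Lean formalization of generalization error bound by Rademacher complexity and Dudley's entropy integral.
arXiv preprint 2503.19605, 2025.

\bibitem{vmb}
D.~Vainsencher, S.~Mannor, and A.~M. Bruckstein.
The sample complexity of dictionary learning.
{\em Journal of Machine Learning Research}, 12:3259--3281, 2011.

\bibitem{vh}
R.~van Handel.
Chaining, interpolation, and convexity.
arXiv preprint 1508.05906, 2015.

\bibitem{vapnik}
V.~Vapnik.
{\em Statistical Learning Theory}.
Wiley, 1998.

\bibitem{zadik}
I.~Zadik.
A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv preprint 2605.30321, 2026.

\bibitem{zll}
Y.~Zhang, J.~D. Lee, and F.~Liu.
AI4SLT: Empirical processes in Lean 4 for formal statistical learning theory.
arXiv preprint 2602.02285, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:pf_main}

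The case $D=0$ is trivial, so by scaling we take $D=1$. It suffices to show that, for each fixed $\alpha>0$, with probability at least $1-\delta$,
\begin{align}\label{eq:goal}
\gen(\cF)\le16\alpha+\frac{96}{\sqrt n}\int_\alpha^{1/2}\sqrt{\log\cN(u)}\,\dd u+\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{align}
Indeed, the right-hand side is nonrandom and tends to its value at $\alpha=0$ as $\alpha\downarrow0$, so right-continuity of distribution functions lets us take the infimum over $\alpha\ge0$. Since $\gen(\cF)\le1$, we may assume that $\alpha<1/16$ and that the integral is finite. Then $\cN(u)<\infty$ for all $u>\alpha$.

\paragraph{The list}
Take a maximal subset of $\cF$ whose pairwise distances exceed $4\alpha$; any set with this separation has at most $\cN(2\alpha)$ elements. List it as $f_1,\dots,f_m$, starting anywhere and always choosing next an element farthest from the set of those already listed. By maximality, every $f\in\cF$ is within $4\alpha$ of some $f_i$, so \eqref{eq:lip} gives
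\begin{align}\label{eq:net}
\gen(\cF)\le16\alpha+\max_{i\le m}|X_{f_i}|.
\end{align}

\paragraph{The union bound}
Define the increasing sequence $w_i:=\sqrt{\log(4i^3/\delta)/(2n)}$, $i\ge1$. By \eqref{eq:lip} and \eqref{eq:hoeffding}, for a given $i\le m$, each of the $i$ inequalities
\begin{align}\label{eq:event}
|X_{f_i}|\le w_i,\qquad |X_{f_i}-X_{f_j}|\le4\|f_i-f_j\|_\cH\,w_i\quad(1\le j<i)
\end{align}
fails with probability at most $\delta/(2i^3)$. Since $\sum_i\delta/(2i^2)<\delta$, they hold for all $i\le m$ with probability at least $1-\delta$. Fix a sample for which they do. The rest of the proof is deterministic.

\paragraph{The penalized maximum}
Let
\begin{align*}
\Phi(\lambda):=\max_{i\le m}\big(|X_{f_i}|-\lambda w_i\big),
\end{align*}
and let $i(\lambda)$ be the smallest maximizing index. The function $\Phi$ is continuous and piecewise linear, with slope $-w_{i(\lambda)}$ away from its finitely many corners. Also, $\Phi(1)\le0$ by \eqref{eq:event}. Hence
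\begin{align}\label{eq:ftc}
\max_{i\le m}|X_{f_i}|\le\Phi(0)-\Phi(1)=\int_0^1w_{i(\lambda)}\,\dd\lambda.
\end{align}

\paragraph{The comparison}
Fix $\lambda\in(0,1]$, and write $i=i(\lambda)$, $u=\alpha+\lambda/55$, and $N=\cN(u)$. (The number $55$ is chosen to match the constants in the theorem.) We claim that $w_i\le\sqrt2\,w_N$.

This is clear if $i\le N$. Otherwise, let $f_j$ be nearest to $f_i$ among $f_1,\dots,f_N$, and put $r:=\|f_i-f_j\|_\cH$. Each of $f_2,\dots,f_N$ was chosen while $f_i$ was still available, so it is at distance at least $r$ from its predecessors. The $N+1$ maps $f_1,\dots,f_N,f_i$ are therefore pairwise at distance at least $r$. Two of them lie in the same ball of radius $u$, so $r\le2\alpha+2\lambda/55$. As $2\alpha<r/2$, it follows that $r\le4\lambda/55$. The optimality of $i$ and \eqref{eq:event} now give
\begin{align*}
\lambda(w_i-w_j)\le|X_{f_i}|-|X_{f_j}|\le4r\,w_i\le\tfrac{16}{55}\,\lambda w_i .
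\end{align*}
Thus $w_i\le\frac{55}{39}w_j\le\sqrt2\,w_N$, as claimed.

Since $\log(4/\delta)\le2\log(2/\delta)$, the claim implies
\begin{align*}
w_{i(\lambda)}\le\sqrt{\frac{3\log\cN(\alpha+\lambda/55)}{n}}+\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{align*}
Substituting this into \eqref{eq:ftc} and using \eqref{eq:net}, we arrive at
\begin{align*}
\gen(\cF)\le16\alpha+\frac{55\sqrt3}{\sqrt n}\int_\alpha^{\alpha+1/55}\sqrt{\log\cN(u)}\,\dd u+\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{align*}
This implies \eqref{eq:goal}, because $55\sqrt3<96$ and $\alpha+1/55<1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:unrestricted}}\label{ssec:pf_unrestricted}

If $D=0$ or $M_q=0$, then $\gen(\cF)=0$ almost surely. Otherwise, rescale so that $M_q=1$. Write $R=R(z):=1+\|z\|$, so that $\E_PR\le2$ and $\E_PR^q\le2^q$. Let $U$ be uniform on the unit ball of $\Reals^d$, and let $V$ be the volume of that ball.

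The path $t\mapsto(1-t)(z+tRU)$, $0\le t\le1$, runs from $z$ to $0$ with velocity $-z+(1-2t)RU$. Let $g$ be smooth with $\|\nabla g\|\le2D$. Integrating along the path, averaging over $U$, and substituting $x=z+tRU$, we get
\begin{align}\label{eq:path}
g(z)-g(0)=\int_0^1\!\!\int_{\Reals^d}\big\langle\nabla g((1-t)x),\,v_t(x,z)\big\rangle\,\dd x\,\dd t,
\end{align}
where
\begin{align*}
v_t(x,z):=\Big(z-\frac{1-2t}{t}(x-z)\Big)\cdot\frac{\mathbf 1\{\|x-z\|\le tR\}}{V(tR)^d}.
\end{align*}
The second factor is a probability density in $x$. On its support, the first factor has norm at most $2R$, and $1+\|x\|\le2R$.

Each $e_f$ agrees on $\cZ$ with the $2D$-Lipschitz function $\min\{D,\dist(\cdot,f(\cH))\}^2$, which by mollification is a uniform limit of functions $g$ as above. Integrating \eqref{eq:path} against $P_n-P$ therefore gives
\begin{align*}
\E\,\gen(\cF)\le2D\int_0^1a(t)\,\dd t,\qquad a(t):=\E\int_{\Reals^d}\Big\|\int v_t(x,z)\,(P_n-P)(\dd z)\Big\|\,\dd x.
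\end{align*}
The triangle inequality yields $a(t)\le4\E_PR\le8$. For a second estimate, let $\rho(x):=(1+\|x\|)^{d+q-2}$. In polar coordinates, $\int\rho^{-1}\le dV\int_0^\infty(1+r)^{1-q}\,\dd r=dV/(q-2)$. By Cauchy--Schwarz and the independence of the samples,
\begin{align*}
a(t)^2\le\frac{dV}{q-2}\cdot\frac1n\,\E\int\rho(x)\|v_t(x,Z_1)\|^2\,\dd x
\le\frac{dV}{q-2}\cdot\frac1n\,\E_P\frac{(2R)^{d+q}}{V(tR)^d}\le\frac{c^2}{nt^d},
\end{align*}
where $c:=2^{q+d/2}\sqrt{d/(q-2)}$. Use the first estimate for $t\le n^{-1/d}$ and the second for larger $t$. Since $d\ge3$, this gives $\int_0^1a(t)\,\dd t\le(8+2c)\,n^{-1/d}$, and so
\begin{align*}
\E\,\gen(\cF)\le(16+4c)\,D\,n^{-1/d}.
\end{align*}

Finally, McDiarmid's inequality \cite{mcdiarmid} states that, if a function of $n$ independent variables changes by at most $b$ when any one variable is changed, then it exceeds its mean by more than $b\sqrt{n\log(1/\delta)/2}$ with probability at most $\delta$. By \eqref{eq:lip}, this applies to $\gen(\cF)$ with $b=D^2/n$. The theorem follows with $C_{q,d}=16+4c$. \qed

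\end{document}
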